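# Sharp limits of linear conditions for the positive semidefiniteness of string kernels with weighted shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string kernel with weighted shifts is specified by $L$ positional weights and $S$ shift weights. Shin showed that a single linear inequality in the non-negative shift weights guarantees its positive semidefiniteness. We determine how far this result can be improved by using more inequalities. The *loss* of a sufficient condition is the factor by which admissible shift weights may have to be shrunk before the condition accepts them, and Shin's condition has loss at most $2S$. For $S^2\le m\le 2^S$, we prove that the best condition made of $m$ linear inequalities, with any number of auxiliary variables, has loss $\Theta(S/\log m)$ in the worst case over $L$ and the positional weights. The obstruction persists for short strings and almost uniform weights. For $L=S+1$, $0<\varepsilon\le 1/10$ and each $m\ge2$, we construct non-decreasing positional weights in $[1,1+\varepsilon]$ that force a loss of $\Omega(\varepsilon S/\log^9 m)$, whereas $O(S^2)$ inequalities achieve $O(1+\varepsilon S)$ for all such weights. The construction also yields an explicit spectrahedron, of order linear in its dimension, that small linear programs cannot approximate within a factor nearly linear in the dimension.

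## 1 Introduction

Position-aware string kernels such as the codon-improved kernel ([3]) and the weighted-degree kernel with shifts ([4]) compare characters at different positions of two strings. Each comparison receives one weight for its position and another for its shift. A careless choice of these weights destroys positive semidefiniteness.

For a single shift, Shin ([1]) gave a criterion that is exact except in marginal cases. For $S$ shifts, he combined the single-shift thresholds into one linear inequality. This second condition can reject admissible weights by a wide margin. One can always decide admissibility by factorizing an $L\times L$ matrix, but a linear condition has two advantages. Its description need not grow with $L$, and it can be placed in a linear program that tunes the shift weights. It is therefore natural to ask whether a longer list of linear inequalities could do for many shifts what Shin's criterion does for one.

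We show that it cannot. Polynomially many inequalities improve on the worst case of Shin's condition by a factor of order $\log S$, and by no more (Theorem 1). The lower bound extends to every family of conditions of small VC dimension, linear or not (Theorem 2). Up to logarithmic factors, the bound for linear conditions already holds for strings of length $S+1$ and explicit non-decreasing positional weights that vary by one percent (Theorem 3).

Section 2 reviews earlier work, and Section 3 states the results. Section 4 introduces complex shift weights and derives a consequence for spectrahedra. The theorems are proved in Sections 5, 6 and 7.

## 2 A survey of sufficient conditions and lower bounds

We use the following notation. The integers $S$ and $L$ satisfy $1\le S<L$. The positional weights $w=(w_1,\dots,w_L)$ are positive. The shift weights, written $\bar w_s$ in [1], are $t=(t_1,\dots,t_S)$, and we put $t_0=1$ and $t_s=0$ for $s>S$. We write $e_s$ for the unit vectors of $\mathbb R^S$, and $A\succeq0$ when $A$ is positive semidefinite. The symbols $c,c_0,c_1,c_2$ and all implied constants are positive and absolute.

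### 2.1 Sufficient conditions for kernels with weighted shifts

Given a kernel $k$ on an alphabet of at least two letters, consider

$$K(x,y)=\sum_{i=1}^{L}w_i\Big[k(x_i,y_i)+\sum_{s=1}^{S}t_s\{k(x_{i+s},y_i)+k(x_i,y_{i+s})\}\Big],$$

where terms with $i+s>L$ are omitted. Its coefficient matrix is

$$C_w(t)=\big[\,w_{\min\{i,j\}}\,t_{|i-j|}\,\big]_{i,j=1}^{L}.$$

Shin and Kuboyama ([2]; Lemma 1 of [1]) proved that $K$ is positive semidefinite for every positive semidefinite $k$ exactly when $C_w(t)\succeq0$. The *admissible* shift weights thus form the convex set

$$F_w=\{t\in\mathbb R_{\ge0}^S\mid C_w(t)\succeq0\}.$$

Scaling $C_w(t)$ to unit diagonal gives a congruent matrix $A_w(t)$, with entries $t_{j-i}\sqrt{w_i/w_j}$ for $i\le j$.

Let $b_s$ be the largest number with $b_se_s\in F_w$. In its strongest form, Theorem 2 of [1] says that $F_w$ contains the simplex

$$\Delta_w=\Big\{t\in\mathbb R^S_{\ge0}\ \Big|\ \sum_{s=1}^S t_s/b_s\le1\Big\}.$$

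For non-decreasing $w$, this includes the earlier condition $\sum_s t_s\le 1/2$ of [4]. We know of no previous lower bound on the quality of linear conditions for this problem.

### 2.2 Lower bounds for linear descriptions of convex sets

Yannakakis ([5]) related linear descriptions with auxiliary variables to non-negative factorizations, and Fiorini et al. ([6]) derived exponential bounds from the disjointness problem. Braun et al. ([7]) and Braverman and Moitra ([8]) extended these bounds to approximations, including approximations of a spectrahedron. Their factors reach $n^{1-\alpha}$, for any fixed $\alpha>0$, in dimension $n^2$. Fawzi ([9]) treated constant factors for the positive semidefinite matrices of trace one. The recent exponential bounds of Pelleriti and Pokutta ([10]) concern problems that are hard for semidefinite programs too, which $F_w$ is not.

For general bodies in dimension $d$, Litvak, Rudelson and Tomczak-Jaegermann ([11]) found a symmetric body at distance about $\sqrt{d/\log m}$ from all projections of polytopes with $m$ facets. Huang and Rudelson ([12]) reached the order $d/\log m$ with a random non-symmetric body, counting vertices or facets without auxiliary variables and restricting the centre of dilation.

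These results do not apply directly to $F_w$, whose matrix has only one variable per diagonal.

## 3 Our contributions

A *sufficient condition* for $w$ is a set $P\subseteq F_w$. Its *loss* is

$$\inf\{\rho\ge1\mid F_w\subseteq\rho P\}.$$

Since $F_w$ is convex and contains $0$, we have $F_w/\rho\subseteq P$ for every $\rho$ larger than the loss. The condition is *linear of size $m$* if

$$P=\{t\mid Gt+H\xi\le g\ \text{ for some real vector }\xi\}\tag{1}$$

for a system of at most $m$ inequalities. The coefficients may depend on $w$ in any way, and the length of $\xi$ is unrestricted. An equation counts as two inequalities. Hence an affine image in $\mathbb R^d$ of a polytope with $N$ facets has a description of size $N+2d$, and so does the convex hull of $N$ points.

Let $\rho_m(w)$ be the infimum of the losses of linear sufficient conditions of size $m$. Shin's condition has size $S+1$, and its loss is easy to estimate.

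**Proposition 1.** *The loss of $\Delta_w$ is at most $2S$ for every $w$. It is at least $S$ when $w$ is constant and $L=S+1$.*

*Proof.* Put $\beta_s=\min_i\sqrt{w_{i+s}/w_i}$. The $2\times2$ minors of $A_w(t)$ give $t_s\le\beta_s$ for $t\in F_w$. The matrix $A_w(\beta_se_s/2)$ is diagonally dominant, so $b_s\ge\beta_s/2$. Thus $\sum_s t_s/b_s\le 2S$ on $F_w$. In the second case, $(1,\dots,1)\in F_w$ and $b_s\le1$. □

Our first theorem gives the exact order of the possible improvement.

**Theorem 1.** *For $S\ge4$ and $S^2\le m\le2^S$,*

$$\sup_{L>S}\ \sup_{w}\ \rho_m(w)=\Theta\Big(\frac{S}{\log m}\Big).$$

*The lower bound holds for non-decreasing weights with $L=O(m^3S)$.*

The lower bound has little to do with linearity. Recall that a family of sets *shatters* a finite set if it cuts out all of its subsets, and that its *VC dimension* is the largest size of a shattered set.

**Theorem 2.** *Let $N\ge2$ be an integer, and let $\mathcal T$ be a family of subsets of $\mathbb R^S$ of VC dimension less than $N$. There are non-decreasing weights $w$ with $S<L\le NS$ such that every $P\in\mathcal T$ contained in $F_w$ has loss at least $cS/\log N$.*

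**Corollary 1.** *Suppose that a fixed algorithm reads $t$ together with $m\ge2$ real numbers prepared in any way from $w$, performs at most $m$ arithmetic operations and comparisons, and accepts only admissible $t$. Then, for some $L$ and some non-decreasing $w$, the accepted set has loss $\Omega(S/\log m)$.*

*Proof.* Goldberg and Jerrum ([14]) showed that the sets accepted by such an algorithm with $p$ real parameters and $T$ operations form a family of VC dimension $O(pT)$. Apply Theorem 2. □

The weights behind Theorem 2 grow very quickly, and the strings are longer than the description of the condition. The next theorem removes both features.

**Theorem 3.** *Let $L=S+1$ and $0<\varepsilon\le1/10$, and consider weights with*

$$1=w_1\le w_2\le\dots\le w_L\le1+\varepsilon .\tag{2}$$

1. *For every $m\ge2$, there are explicit weights of the form (2) with $\rho_m(w)\ge c\,\varepsilon S/(\log m)^9$.*
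2. *For $m\ge7S^2$, all weights of the form (2) satisfy $\rho_m(w)\le5+3\varepsilon S$.*

For conditions of polynomial size at least $7S^2$, the worst loss over the weights (2) is therefore $1+\varepsilon S$ up to logarithmic factors. Constant weights permit a loss of $5$. In contrast, for fixed $\alpha\in(0,1)$, guaranteeing a loss of $S^{1-\alpha}$ at $\varepsilon=1/100$ takes $2^{\Omega(S^{\alpha/9})}$ inequalities. We do not claim that the exponent $9$ is optimal.

## 4 A framework of complex shift weights

For $z\in\mathbb C^S$, let $C_w(z)$ be the Hermitian matrix with entries $w_iz_{j-i}$ for $i\le j$, where $z_0=1$ and $z_s=0$ for $s>S$. Define

$$\widehat F_w=\{z\in\mathbb C^S\mid C_w(z)\succeq0\}.$$

This is a compact convex set with $0$ in its interior, and $F_w=\widehat F_w\cap\mathbb R^S_{\ge0}$. Let $\zeta$ be a primitive $(S+1)$-th root of unity, and put $\tau z=(\zeta^sz_s)_s$. Then $\sum_{j=0}^S\tau^j=0$.

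**Lemma 1.** *The following hold for every $w$.*

1. *If $\varphi$ is a positive definite function on $\mathbb Z$ with $\varphi(0)=1$, and $z\in\widehat F_w$, then $(\varphi(s)z_s)_s\in\widehat F_w$. In particular, $\tau\widehat F_w=\widehat F_w$.*
2. *For non-empty $D\subseteq\{1,\dots,S\}$, the coordinate section $\widehat F_w\cap\mathbb C^D$ has its centre of mass at $0$.*

*Proof.* The new coefficient matrix is the entrywise product of $C_w(z)$ and $[\varphi(j-i)]$, so the Schur product theorem applies. Taking $\varphi(s)=\zeta^{\pm s}$ gives the invariance. Each coordinate section is also invariant under $\tau$. Its centre of mass is therefore a fixed point of $\tau$, and the only fixed point is $0$. □

The same symmetry turns Theorem 3 into a statement in which the centre of dilation is arbitrary. Averaging over a cyclic group to move the centre is an idea of Aubrun, reported in [9].

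**Corollary 2.** *For $m>2S$, there are explicit weights $w$ with $L=S+1$ for which the following holds. If $Q\subset\mathbb C^S$ is an affine image of a polytope with at most $m$ facets, and*

$$Q\subseteq\widehat F_w\subseteq\rho Q+z$$

*for some $\rho\ge1$ and $z\in\mathbb C^S$, then $\rho=\Omega(S/\log^9m)$.*

*Proof.* Take the weights of Theorem 3 for $\varepsilon=1/10$ and size $m^3$. The Minkowski average $Q'=\frac1{S+1}\sum_{j=0}^S\tau^jQ$ satisfies $Q'\subseteq\widehat F_w\subseteq\rho Q'$, because the translations $\tau^jz$ sum to zero. It is an affine image of a product polytope with at most $(S+1)m$ facets. Hence $Q'\cap\mathbb R^S_{\ge0}$ is a linear sufficient condition of loss at most $\rho$ and size $(S+1)m+5S\le m^3$. □

Here $\widehat F_w$ has real dimension $2S$ and is defined by one Hermitian matrix inequality of order $S+1$. A simplex of maximal volume approximates every convex body of this dimension within $O(S)$. For these spectrahedra, linear programs of polynomial size thus gain at most a polylogarithmic factor over a simplex.

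## 5 Proof of Theorem 1

### 5.1 The upper bound

We write a multiple of any admissible vector as an average of sparse admissible vectors with prescribed supports. On each support we use the following result.

**Lemma 2 ([15]).** *If a convex body $K\subset\mathbb R^d$ has its centre of mass at $0$, there is a polytope $Q$ with $e^{O(d)}$ vertices such that $\frac23K\subseteq Q\subseteq K$.*

Fix a prime $p$ with $S<p\le2S$ and an integer $1\le k\le S$. With $J=\{0,\dots,k\}\subseteq\mathbb Z_p$, put

$$\Phi(x)=\frac{|J\cap(J+x)|}{k+1}\qquad(x\in\mathbb Z_p).$$

Then $\Phi(0)=1$ and $\sum_{x\ne0}\Phi(x)=k$, and at most $2k$ terms of this sum are non-zero.

For $d=1,\dots,p-1$, the function $\varphi_d(s)=\Phi(ds)$ is positive definite on $\mathbb Z$. Indeed, $\varphi_d(j-i)$ is the inner product of the normalized indicator vectors of $J+di$ and $J+dj$. Its support $D_d$ in $\{1,\dots,S\}$ has at most $2k$ elements, and

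$$\sum_{d=1}^{p-1}\varphi_d(s)=k\qquad(1\le s\le S).\tag{3}$$

The section $K_d=\widehat F_w\cap\mathbb C^{D_d}$ has real dimension at most $4k$. By Lemmas 1 and 2, there is a polytope $Q_d$ with at most $c_0^k$ vertices such that $\frac23K_d\subseteq Q_d\subseteq K_d$. Here $c_0\ge2$, and we take $Q_d=\{0\}$ if $D_d$ is empty. The set

$$P=\operatorname{conv}(Q_1\cup\dots\cup Q_{p-1})\cap\mathbb R_{\ge0}^S$$

is a linear sufficient condition of size at most $2Sc_0^k+5S\le7Sc_0^k$.

Let $t\in F_w$. By Lemma 1, the vector $\frac23(\varphi_d(s)t_s)_s$ lies in $Q_d$. Averaging over $d$ and using (3) gives $\frac{2k}{3(p-1)}\,t\in P$. So the loss of $P$ is at most $3S/k$.

Choose the largest $k\le S$ with $7Sc_0^k\le m$. Since $m/S\ge\sqrt m$ and $S\ge\log_2m$, we have $k=\Omega(\log m)$ once $m$ exceeds an absolute constant. For smaller $m$, Proposition 1 gives the bound.

### 5.2 The lower bound

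By Theorem 2, it suffices to show that the sets (1) form a family of VC dimension $O(m^3)$.

**Lemma 3 ([14]).** *Suppose that a family of sets has $p$ real parameters, and that membership is a fixed Boolean function of the signs of $q$ polynomials of degree at most $d$ in the parameters and the point. Then the VC dimension is $O(p\log(2dq))$.*

The set (1) depends on $H$ only through its column space, so we may take $H$ to be $m\times m$. This leaves $m(S+m+1)=O(m^2)$ parameters.

By Farkas' lemma, $t\notin P$ exactly when some extreme ray $\lambda$ of the cone $\{\lambda\ge0\mid\lambda^{\top}H=0\}$ satisfies $\lambda^{\top}(g-Gt)<0$. The support of such a ray is a minimal dependent set of rows of $H$, and these sets are determined by which minors of $H$ vanish. By Cramer's rule, the coefficients of the corresponding dependence are signed minors of $H$, up to a common factor. The number $\lambda^{\top}(g-Gt)$ is then the same factor times a minor of $[H\mid g-Gt]$.

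Membership is therefore determined by the signs of the minors of $[H\mid g-Gt]$. There are at most $4^m$ of them, each of degree at most $m+1$. Lemma 3 gives the bound $O(m^3)$. □

## 6 Proof of Theorem 2

We construct $N$ vectors of shift weights with the following property: for any subset of them, some positional weights make that subset far from admissible and keep the others admissible. Counting arguments against small linear descriptions go back to Rothvoß ([13]).

### 6.1 The weights

Put $q=\lceil64\ln N\rceil$ and $n=8q$. There is a family $\mathcal B$ of $N$ subsets of $\{1,\dots,n\}$, each of size $q$, whose pairwise intersections have size at most $q/4$. To see this, let each set choose one random element from each of $q$ disjoint groups of eight. By Hoeffding's inequality a given pair fails with probability at most $e^{-q/32}\le N^{-2}$, and a union bound applies.

Let $M=\lfloor S/(2n+2)\rfloor$. If $M<4$, then $S=O(\log N)$ and the theorem is trivial, so assume $M\ge4$. Put $\Lambda=4S$ and $\phi(u)=\max\{0,1-|u|/M\}$. The function $\phi$ is positive definite on $\mathbb Z$, being the normalized autocorrelation of an interval.

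For $B\in\mathcal B$, write each $s\in\{1,\dots,S\}$ as $s=2Mr+u$ with $0\le u<2M$, and define

$$t^B_s=\begin{cases}\frac12\phi(u)&\text{if }r=0,\\ q^{-1/2}\Lambda^{3r-2}\phi(u-M)&\text{if }r\in B,\\ 0&\text{otherwise.}\end{cases}$$

Now let $\mathcal C\subseteq\mathcal B$. The string consists of $N$ consecutive groups, one for each $B'\in\mathcal B$. Each group consists of $n+1$ blocks of length $2M$, labelled $0,\dots,n$. Thus $L=2M(n+1)N$, and $S<L\le NS$.

In the group of a set $B'\in\mathcal C$, the block labelled $0$ has *level* $1$, and the blocks with labels in $B'$ have level $-1$. All other blocks have level $0$. Number the blocks of the whole string consecutively, let $\chi_k$ be the level of block $k$, and set

$$w^{\mathcal C}_i=\Lambda^{6k+2\chi_k}\qquad\text{for $i$ in block $k$}.$$

These weights are non-decreasing.

**Lemma 4.** *Let $A=A_{w^{\mathcal C}}(t^B)$. If $B\notin\mathcal C$, then $A\succeq0$. If $B\in\mathcal C$, then $A$ has an eigenvalue at most $1-M/3$.*

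*Proof.* Let $i<j$ lie in blocks $k\le l$, at offsets $u_i,u_j\in\{0,\dots,2M-1\}$. Then

$$A_{ij}=t^B_{j-i}\,\Lambda^{-3(l-k)+\chi_k-\chi_l}.$$

The quotient $r$ of $j-i$ by $2M$ is $l-k$ if $u_j\ge u_i$, and $l-k-1$ otherwise. Comparing the powers of $\Lambda$ gives three cases.

- If $k=l$, then $A_{ij}=\frac12\phi(u_j-u_i)$.
- If $\chi_k=1$, $\chi_l=-1$, $l-k\in B$ and $u_j\ge u_i$, then $A_{ij}=q^{-1/2}\phi(u_j-u_i-M)$.
- In every other case, $0\le A_{ij}\le1/\Lambda$.

Join blocks $k<l$ by an edge when $\chi_k=1$, $\chi_l=-1$ and $l-k\in B$. Since $l-k\le n$, edges stay within groups. Apart from isolated vertices, the graph consists of one star with $|B\cap B'|$ leaves for each $B'\in\mathcal C$. Let $\Gamma$ be the identity plus $2q^{-1/2}$ times the adjacency matrix. On the star of $B'$, the least eigenvalue of $\Gamma$ is

$$1-2\sqrt{|B\cap B'|/q}.\tag{4}$$

Put $\pi_i=u_i-M$ in blocks of level $-1$, and $\pi_i=u_i$ elsewhere. For $i$ in block $k$ and $j$ in block $l$, put $\Psi_{ij}=\Gamma_{kl}\,\phi(\pi_i-\pi_j)$. As $\phi(u_j-u_i-M)=0$ for $u_j<u_i$, the three cases show that

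$$A=\tfrac12I+\tfrac12\Psi+E,$$

where each row of the symmetric matrix $E$ has at most $2S$ non-zero entries, all in $[0,1/\Lambda]$. Hence $\|E\|\le1/2$.

If $B\notin\mathcal C$, then $\Gamma\succeq0$ by (4). The Schur product theorem gives $\Psi\succeq0$, and so $A\succeq0$.

If $B\in\mathcal C$, then (4) gives a unit vector $\omega$ with $\omega^{\top}\Gamma\omega=-1$. For $i$ in block $k$, let $v_i=\omega_k$ if $0\le\pi_i<M$, and $v_i=0$ otherwise. Then $\|v\|^2=M$ and

$$v^{\top}\Psi v=-\sum_{u,u'=0}^{M-1}\phi(u-u')=-\frac{2M^2+1}{3}.$$

Therefore $v^{\top}Av/\|v\|^2\le1-M/3$. □

### 6.2 Shattering

Let $\rho=M/4$, so that $\rho=\Omega(S/\log N)$. Suppose that every $\mathcal C\subseteq\mathcal B$ has a sufficient condition $P_{\mathcal C}\in\mathcal T$ for $w^{\mathcal C}$ of loss less than $\rho$.

If $B\notin\mathcal C$, then $t^B$ is admissible, and so $t^B/\rho\in P_{\mathcal C}$. If $B\in\mathcal C$, then $A_{w^{\mathcal C}}(t^B/\rho)=I+(A-I)/\rho$ has an eigenvalue at most $-1/3$, and so $t^B/\rho\notin P_{\mathcal C}$. Thus $\mathcal T$ shatters the $N$ points $t^B/\rho$, a contradiction. □

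## 7 Proof of Theorem 3

For the first assertion, we work near the admissible vector $(1,\dots,1)$. There, summation by parts turns $C_w(t)$ into approximately a diagonal matrix plus a Toeplitz matrix, and the diagonal holds the increments of $w$. Large increments suppress all positions outside a chosen set, on which the Toeplitz part can imitate any rank-one sign matrix. We test with slowly varying tail sums, so shrinking $t$ by a large factor hardly changes the normalized outcome.

We use the following form of Razborov's corruption lemma, which is Lemma 4 of [7] with error parameter $1/8$. For $n\equiv3\pmod4$ and $\nu\in\{0,1\}$, let $\mathcal D_\nu$ be the set of pairs $a,b\in\{0,1\}^n$, each with $(n+1)/4$ ones, such that $a\cdot b=\nu$. Let $\mathbb E_\nu$ denote the average over $\mathcal D_\nu$.

**Lemma 5 ([7]).** *For all non-negative functions $f$ and $f'$,*

$$\tfrac78\,\mathbb E_0[f(a)f'(b)]-\mathbb E_1[f(a)f'(b)]\le c_12^{-c_2n}\max_{\mathcal D_0\cup\mathcal D_1}f(a)f'(b).$$

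### 7.1 The weights

Take the least positive $n\equiv3\pmod4$ such that

$$7(m+1)\,c_12^{-c_2n}<\tfrac12 .\tag{5}$$

Put $r=2n+2=O(\log m)$ and $\rho=2^{-22}\varepsilon S/r^9$. We construct $w$ with $\rho_m(w)\ge\rho$. We may assume $\rho>1$, and then $S\ge16r^2$. Define

$$M=\Big\lfloor\frac{S}{16r^2}\Big\rfloor,\qquad \kappa=\frac{\varepsilon}{32r^2},\qquad\gamma=\frac{\kappa}{S^2},\qquad\eta=\frac{\gamma M}{r}.$$

Since $M\ge S/(32r^2)$, we have

$$\rho\le\frac{\gamma M^3}{4r}.\tag{6}$$

Choose integers $0\le\sigma_1<\dots<\sigma_r<4r^2$ whose positive differences are all distinct. The construction of Erdős and Turán ([16]) provides them: take $2pk+(k^2\bmod p)$ for $0\le k<r$, where $p$ is a prime between $r$ and $2r$. Put

$$I_k=\{4M\sigma_k+1+u\mid 1\le u\le2M\},\qquad\Omega=I_1\cup\dots\cup I_r\subseteq\{2,\dots,L\}.$$

The positional weights are $w_i=\delta_1+\dots+\delta_i$, where

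$$\delta_1=1,\qquad\delta_i=\eta\ \text{ for }i\in\Omega,\qquad\delta_i=\varepsilon/S\ \text{ for all other }i.$$

They satisfy (2), because $\eta\le\varepsilon/S$.

For $y\in\{\pm1\}^r$ and $s\ge0$, put $h_s=y_ky_l$ if $|s-4M(\sigma_l-\sigma_k)|<2M$ for some $k\le l$, and $h_s=0$ otherwise. This is well defined by the choice of the $\sigma_k$. We have $h_0=1$, and

$$h_{|i-j|}=y_ky_l\qquad(i\in I_k,\ j\in I_l).$$

Define the shift weights $t=t(y)$ by $t_0=1$ and

$$t_s-t_{s+1}=d_s:=\gamma\big(\tfrac12h_0+h_1+\dots+h_s\big)\qquad(0\le s<S).$$

Then $|d_s|\le\gamma S$ and $|t_s-1|\le\kappa$. In particular, all $t_s$ are positive.

### 7.2 Admissibility

Write $C=C_w(t(y))$. For $v\in\mathbb R^L$, let $V_i=v_i+\dots+v_L$. Summation by parts gives $v^{\top}Cv=\sum_{i,j}E_{ij}V_iV_j$, where

$$E_{ij}=C_{ij}-C_{i-1,j}-C_{i,j-1}+C_{i-1,j-1}$$

and entries of $C$ with an index $0$ are zero. Direct calculation gives $E_{11}=1$ and

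$$\begin{aligned}
E_{1j}&=-d_{j-2}&&(j\ge2),\\
E_{ii}&=\delta_i+2w_{i-1}d_0=\delta_i+\gamma w_ih_0-\gamma\delta_i&&(i\ge2),\\
E_{ij}&=w_{i-1}d_{j-i}-w_id_{j-i-1}=\gamma w_ih_{j-i}-\delta_id_{j-i}&&(2\le i<j).
\end{aligned}$$

Consequently,

$$\frac{v^{\top}Cv}{\gamma}=T_1+T_2+T_3+T_4,\tag{7}$$

where

$$\begin{aligned}
T_1&=\frac1\gamma\Big(V_1^2-2V_1\sum_{j\ge2}d_{j-2}V_j\Big),&T_2&=\frac1\gamma\sum_{i\ge2}\delta_iV_i^2,\\
T_3&=\sum_{i,j\ge2}w_{\min\{i,j\}}h_{|i-j|}V_iV_j,&T_4&=\sum_{i,j\ge2}R_{ij}V_iV_j,
\end{aligned}$$

and $|R_{ij}|\le S\delta_{\min\{i,j\}}$. Thus $|R_{ij}|\le\varepsilon$ always, and $|R_{ij}|\le S\eta\le\kappa/r^2$ for $i,j\in\Omega$.

Let $U_i=y_kV_i$ for $i\in I_k$, and $U_i=0$ outside $\Omega$. The part of $T_3$ with $i,j\in\Omega$ equals

$$\sum_{i,j}w_{\min\{i,j\}}U_iU_j=\sum_{j=1}^{L}\delta_j\Big(\sum_{i\ge j}U_i\Big)^2\ge0.\tag{8}$$

**Lemma 6.** *For every $y\in\{\pm1\}^r$, we have $t(y)\in F_w$.*

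*Proof.* Let $X=\sum_{i\in\Omega}|V_i|$ and $Y=\sum_{i\ge2,\,i\notin\Omega}|V_i|$. Completing the square in $V_1$ gives

$$T_1\ge-\kappa(X+Y)^2.$$

Since $|\Omega|=2rM$, the Cauchy–Schwarz inequality gives

$$T_2\ge\frac{X^2}{2r^2}+32r^2Y^2.\tag{9}$$

By (8) and the bounds on $R_{ij}$,

$$T_3+T_4\ge-\kappa X^2-(1+2\varepsilon)(2XY+Y^2).$$

We have $2\kappa\le1/(4r^2)$ and $1+2\varepsilon+\kappa\le2$. The sum (7) is therefore at least

$$\frac{X^2}{4r^2}-4XY+16r^2Y^2=\Big(\frac{X}{2r}-4rY\Big)^2\ge0.\qquad\square$$

### 7.3 Test vectors

As in [6], we express disjointness by a squared inner product. For $a,b\in\{0,1\}^n$, define two vectors of length $r$:

$$x=(1,1,\ a_1,a_1,\ \dots,\ a_n,a_n),\qquad y=(-1,-1,\ 2b_1-1,1,\ \dots,\ 2b_n-1,1).$$

Then $x\cdot y=2(a\cdot b-1)$. Put $t^b=t(y)$. Let $v^a$ be the vector whose tail sums vanish outside $\Omega$ and satisfy

$$V_{4M\sigma_k+1+u}=x_k\,\frac{\min\{u,2M-u\}}{M^2}\qquad(1\le u\le2M).$$

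These values sum to $x_k$ over $I_k$, and each is at most $1/M$. The vector $v^a$ has at most $2rM$ non-zero entries, each equal to $\pm M^{-2}$. Hence

$$X\le r,\qquad\|V\|^2\le r/M,\qquad\|v^a\|^2\le2r/M^3.\tag{10}$$

Define

$$Z(a,b)=\frac\rho\gamma\,(v^a)^{\top}C_w(t^b/\rho)\,v^a .$$

**Lemma 7.** *We have $4\le Z\le7$ on $\mathcal D_0$, and $0\le Z\le3$ on $\mathcal D_1$.*

*Proof.* Since $\rho\,C_w(t/\rho)=C_w(t)+(\rho-1)\operatorname{diag}(w)$, the number $Z(a,b)$ is the sum (7) plus

$$\frac{\rho-1}{\gamma}\sum_iw_i(v^a_i)^2.$$

This extra term lies in $[0,1]$, by (6), (10) and $w_i\le2$.

We have $T_1=0$, because $V_1=0$. By (9) and (10), $X^2/(2r^2)\le T_2\le1$, while $|T_4|\le\kappa X^2/r^2$. Hence $0\le T_2+T_4\le1+\kappa$.

Finally, $T_3$ equals (8), and its term for $j=1$ is $(x\cdot y)^2$. The vector $U$ has constant sign on each $I_k$, with total $x_ky_k$. The sequence of these totals begins with $-1,-1$ and continues with pairs $(0,0)$, $(-1,1)$ or $(1,1)$. The last kind occurs $a\cdot b\le1$ times. So every tail sum of $U$ lies in $[-2,3]$, and the terms with $j\ge2$ contribute between $0$ and $9\varepsilon$.

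Altogether,

$$0\le Z(a,b)-4(a\cdot b-1)^2\le2+\kappa+9\varepsilon\le3.\qquad\square$$

### 7.4 The first assertion

Suppose that a sufficient condition $P$ of the form (1) has loss less than $\rho$. By Lemma 6, each $t^b/\rho$ lies in $P$. Fix a corresponding auxiliary vector $\xi^b$.

We apply the factorization argument of [5]. As $P\subseteq F_w$, the affine function $t\mapsto\frac\rho\gamma(v^a)^{\top}C_w(t)v^a$ is non-negative on the non-empty polyhedron $\{(t,\xi)\mid Gt+H\xi\le g\}$. By Farkas' lemma, it is a non-negative combination of the constant $1$ and the entries of $g-Gt-H\xi$. Evaluation at $(t^b/\rho,\xi^b)$ gives

$$Z(a,b)=\sum_{j=0}^mf_j(a)f'_j(b),\qquad f_j,f'_j\ge0.$$

By Lemma 7, each summand is at most $7$ on $\mathcal D_0\cup\mathcal D_1$. Summing Lemma 5 over $j$, we obtain

$$\tfrac12=\tfrac78\cdot4-3\le\tfrac78\,\mathbb E_0Z-\mathbb E_1Z\le7(m+1)\,c_12^{-c_2n}.$$

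This contradicts (5). Hence $\rho_m(w)\ge\rho=\Omega(\varepsilon S/\log^9m)$.

### 7.5 The second assertion

Let $T(t)=[t_{|i-j|}]_{i,j=1}^{S+1}$ and $F=\{t\in\mathbb R^S\mid T(t)\succeq0\}$. By the Carathéodory–Toeplitz theorem, $F$ is the convex hull of the points $\mu(\theta)=(\cos s\theta)_{s=1}^S$ with $0\le\theta\le\pi$. It also contains $\pm e_s/2$, by diagonal dominance.

Let $Q\subseteq F$ be the convex hull of the points $\pm e_s/2$ and the points $\mu(\pi j/S^2)$ for $0\le j\le S^2$. Every $\mu(\theta)$ is within $\ell_1$-distance

$$\frac{\pi}{2S^2}\cdot\frac{S(S+1)}{2}<2$$

of one of the latter points, and the $\ell_1$-ball of radius $2$ lies in $4Q$. Hence $F\subseteq5Q$. The set $P=Q\cap\mathbb R^S_{\ge0}$ has a description of size $S^2+5S+1\le7S^2$.

Let $w$ satisfy (2). The matrix $[w_{\min\{i,j\}}]$ is positive semidefinite, by the identity in (8). The Schur product theorem then gives $P\subseteq F_w$.

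Conversely, let $t\in F_w$ and $A=A_w(t)$. For $i<j$ we have $0\le A_{ij}\le1$, and so

$$0\le T(t)_{ij}-A_{ij}=A_{ij}\big(\sqrt{w_j/w_i}-1\big)\le\varepsilon/2.$$

The two matrices have the same diagonal, so $T(t)+(\varepsilon S/2)I\succeq0$. This means that $t/(1+\varepsilon S/2)\in F$. The loss of $P$ is therefore at most $5(1+\varepsilon S/2)\le5+3\varepsilon S$. □
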